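# INTEGRAL MULTIFLOWS WITH UNIT DEMANDS IN NETWORKS OF FIXED SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the maximum integral multiflow problem with unit demands on the subdivisions of any fixed connected undirected graph $H$. It can be solved in randomized polynomial time if $H$ is a tree, a ring, or a ring with one pendant path. It is $\mathcal{NP}$-hard for every other $H$, even with uniform capacities.

**Keywords.** Maximum integral multiflow, call admission control, ring networks, complexity dichotomy.

## 1. Introduction

Consider an undirected graph $G$ with nonnegative integral edge capacities $u_e$, and a list of $K$ *calls*. A call is a pair of distinct vertices, its *terminals*. A *routing* accepts some calls and gives each of them a path joining its terminals. The *load* of an edge is the number of these paths using it, and it may not exceed the capacity. The routing and call admission control problem RCAC asks for a routing accepting as many calls as possible. If $\mathcal P_i$ is the set of paths of the $i$-th call, the problem reads

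$$\left|\begin{array}{llll}\max & \sum_i\sum_{P\in\mathcal P_i}x_{i,P}\\[2pt] \text{s.t.} & \sum_i\sum_{P\in\mathcal P_i,\,e\in P}x_{i,P}\le u_e & \forall e &\quad(1)\\[2pt] & \sum_{P\in\mathcal P_i}x_{i,P}\le 1 & \forall i &\quad(2)\\[2pt] & x_{i,P}\in\mathbb N & \forall i,P.\end{array}\right.$$

A pair may be listed several times, so this covers all demand bounds written in unary.

Without (2) we obtain the maximum integral multiflow problem. Bentz, Costa, Létocart and Roupin [5] solved it in polynomial time in rings, and observed that problems with demands do not reduce to it within the class of rings. Indeed, the usual way to enforce (2) adds a pendant edge for each call. This raises the question of which network topologies remain tractable when demands are present.

A graph has *shape* $H$ if it is a subdivision of $H$. A *lollipop* is a ring together with a path, the *tail*, having one end on the ring and otherwise disjoint from it.

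Several cases of RCAC are known to be polynomial in rings: unit capacities [18], prescribed paths [1], and deciding whether all calls can be accepted [9, 17]. For arbitrary capacities and free routing, Anand and Erlebach [2] find a routing in a ring that is within three calls of the optimum. The problem is $\mathcal{NP}$-hard in trees [10], and further hardness results for tree-like graphs appear in [6, 7], but these results let the shape grow with the input. We know of no published exact polynomial algorithm for a shape containing a cycle, and of no published hardness result for a fixed shape. We settle all shapes.

**Theorem 1.** *Let $H$ be a fixed connected undirected graph. If $H$ is a tree, a ring or a lollipop, then RCAC can be solved in randomized polynomial time in graphs of shape $H$. Otherwise it is $\mathcal{NP}$-hard in these graphs, even when all edges have the same capacity (which is part of the input).*

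Thus a ring stays tractable when one tail is added, and becomes intractable with a second.

Section 2 gives some reductions and disposes of trees, which follow directly from a theorem of Lassota and Ligthart [14]. Section 3 treats lollipops, and hence rings. There we view a rejected call as sending half a unit each way around the ring. We prove that the attainable numbers of such calls form an arithmetic progression, and we compute its first term. Section 4 proves hardness.

We use several known ideas. Fixing a total before solving a circular program comes from [4, 5]. Uncrossing and parity corrections in rings come from [9, 17], and the first inequality of Lemma 4 is of Kalmanson's type [12]. Lemma 5 uses an implication graph as in [3]. Dynamic programming along a sequence of small cuts is in the spirit of [8].

## 2. Simplifications and reductions

We may assume $u_e\le K$ for all $e$. An edge of capacity $K$ behaves as if it were contracted, and an edge of capacity $0$ as if it were deleted.

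**Prescribing paths.** We use the following case of [14, Theorem 3], which relies on the exact matching algorithm of [15]. Consider an integer program with bounded variables and equality constraints with coefficients in $\{0,\pm1\}$. Suppose that, after deleting a fixed number of rows, each column has at most two nonzero entries. Then the program can be solved in randomized polynomial time.

**Lemma 1.** *Fix $H$. Given two lists of paths in a capacitated graph of shape $H$, one can decide in randomized polynomial time whether prescribed numbers of paths can be selected from the two lists within the capacities.*

*Proof.* Take a binary variable for each path and a slack variable for each edge, and write the capacity constraints as equations. Along each subdivided edge of $H$, keep the first equation and replace every other one by its difference with the preceding one. The difference rows are indexed by the subdividing vertices. In these rows, the variable of a path or of an edge appears only at its two ends, with coefficient $\pm1$. There remain $|E(H)|+2$ other rows. □

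In a tree each call has only one path, so this proves Theorem 1 for trees. A ring is a lollipop with an unused tail. Until the end of Section 3, $G$ is therefore a lollipop. We picture its tail as hanging below the ring vertex $o$.

**Spreading terminals.** By inserting edges of capacity $K$, we may assume that each vertex carries at most one terminal and that $o$ carries none. We also append to the tail a last edge of capacity $0$, ending at a leaf without terminal.

**Removing calls inside the tail.** Among the calls with both terminals on the tail, take the one whose upper terminal is lowest, and let $P$ be its path. If $P$ has an edge of capacity $0$, delete the call. Otherwise some optimal routing accepts it. Indeed, if an optimal routing rejects it, consider the lowest saturated edge of $P$. Any accepted path through this edge contains all higher edges of $P$, so it can be exchanged for $P$. We thus accept the call, decrease the capacities on $P$, and repeat.

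There remain $D$ *ring calls*, with both terminals on the ring, and some *tail calls*, with exactly one terminal on the ring. Each call has two paths.

**Fixing two totals.** It suffices to answer the following question for all $0\le\tau\le K$ and $0\le R\le D$:

> $Q(\tau,R)$: is there a routing that accepts exactly $\tau$ tail calls and rejects exactly $R$ ring calls?

The answers give the optimal value. An optimal routing is then obtained by trying the three options for each call in turn. We fix $\tau$ and $R$. The first tail edge must have capacity at least $\tau$, and we set its capacity to $\tau$.

## 3. A randomized polynomial algorithm for lollipops

Number the ring edges $1,\dots,n$ clockwise from $o$. For $e\le f$, let $V(e,f)$ be the set of ring vertices between $e$ and $f$, on the side not containing $o$. In particular $V(e,e)=\emptyset$. The pair $(e,f)$ *separates* a ring call if exactly one of its terminals is in $V(e,f)$. Let $d(e,f)$ be the number of such calls.

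For a tail edge $g$, let $N(e,f,g)$ be the number of tail calls whose ring terminal is outside $V(e,f)$ and whose tail terminal is above $g$. Put

$$\ell(e,f)=\tau-\min_g\,\bigl(u_g+N(e,f,g)\bigr),$$

and let $g(e,f)$ be the lowest edge attaining the minimum. The first tail edge shows that $\ell\ge0$. If $\ell(e,e)>0$, the tail cannot carry $\tau$ calls and the answer is negative. So we assume $\ell(e,e)=0$.

A vector $\gamma\in\mathbb Z^n$ will describe the ring capacity reserved for tail calls. Define

$$p_\gamma(e,f)=u_e+u_f+R-d(e,f)-\gamma_e-\gamma_f,\qquad q_\gamma(e,f)=\gamma_e+\gamma_f-\ell(e,f),$$

and extend these functions symmetrically. We call $p_\gamma(e,f)\ge0$ an *upper constraint* and $q_\gamma(e,f)\ge0$ a *lower constraint*. Let $\Gamma$ be the set of integral vectors satisfying all of them. The constraints with $e=f$ show that $\Gamma$ is finite.

**Lemma 2.** *One can route $\tau$ tail calls within the tail capacities, with ring loads at most $\gamma$, if and only if $q_\gamma\ge0$. In any such routing, for $e\le f$ and $g=g(e,f)$, at most $q_\gamma(e,f)$ calls break the following rules:*

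- *a call counted by $N(e,f,g)$ is accepted on its path avoiding $e$ and $f$;*
- *a call with one terminal in $V(e,f)$ and the other below $g$ is rejected.*

*Proof.* Given a routing, charge each tail call one unit for each of $e,f,g$ that it uses. Add one if it is counted by $N(e,f,g)$, and subtract one if it is accepted. All charges are nonnegative, and a call breaking a rule has positive charge. The total is at most $\gamma_e+\gamma_f+u_g+N(e,f,g)-\tau=q_\gamma(e,f)$.

Conversely, let $q_\gamma\ge0$, so that $\gamma\ge0$. Detach the tail from the ring. Take the ring copy of $o$ as a source and the tail copy as a sink. Give the ring the capacities $\gamma$, and represent each tail call by a unit arc from its ring terminal to its tail terminal.

Consider a cut. We may put the leaf on the source side at no cost. Let $g$ be the highest tail edge in the cut, and let $e,f$ be its first and last ring edges. Its capacity is at least $\gamma_e+\gamma_f+u_g+N(e,f,g)\ge\tau$. If it has no ring edge, the same bound follows from $\ell(1,1)=0$. Hence there is an integral flow of value $\tau$, which decomposes into the required routing. □

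**Half-routings.** In a *half-routing*, each ring call is either sent along one of its paths or *split*, with flow $1/2$ on each path. Let $\lambda_e$ denote the resulting load, and put $b_e=u_e-\gamma_e+R/2$. The half-routing is *$\gamma$-feasible* if $\lambda\le b$ and its number $m$ of split calls is congruent to $R$ modulo $2$. In that case $b-\lambda$ is integral. An edge is *saturated* if $\lambda_e=b_e$.

For a $\gamma$-feasible half-routing we have

$$p_\gamma(e,f)=(b_e-\lambda_e)+(b_f-\lambda_f)+2\varphi(e,f),\tag{3}$$

where $\varphi(e,f)$ is the total flow on paths containing both $e$ and $f$. Thus $p_\gamma\ge0$. Moreover, among the ring calls not separated by $(e,f)$, all but at most $p_\gamma(e,f)$ are sent entirely along their path avoiding $e$ and $f$. Call $(e,f)$ *tight* if $p_\gamma(e,f)=0$. A tight pair consists of saturated edges and separates every split call.

The *colour* of $e$ is the parity of $u_e-\gamma_e$ plus the number of terminals of ring calls in $V(1,e)$. The load $\lambda_e-m/2$ of the unsplit calls changes parity exactly at their terminals. Consequently:

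> $(*)$ Two saturated edges have different colours if and only if an odd number of terminals of split calls lie between them.

Two ring calls *cross* if their terminals alternate around the ring. The terminals of the split calls divide the ring into $2m$ paths, called *sectors*.

**Lemma 3.** *Let $\gamma\in\Gamma$.*

*(a) There is a $\gamma$-feasible half-routing.*

*(b) Suppose that one has $m\ge2$ split calls and none has $m-2$. Then its split calls cross pairwise, and any two opposite sectors contain a tight pair, with one edge in each.*

*(c) Suppose that some edges, each belonging to a tight pair, show at least $2m$ colour changes around the ring. Then every $\gamma$-feasible half-routing has at least $m$ split calls.*

*Proof.* We use the theorem of Okamura and Seymour [16] for a ring with nonnegative integral capacities. It says that all calls can be routed under two conditions. First, any two edges have total capacity at least the number of calls they separate. Second, at each vertex, the two capacities and the number of terminals have an even sum.

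(a) Apply the theorem with capacities $2b$ and two copies of each ring call. This gives a half-routing with $\lambda\le b$. If $m\not\equiv R$, then $D\ge1$ and every $b_e-\lambda_e$ is at least $1/2$. We then split or unsplit one call.

(b) Two split calls that do not cross have edge-disjoint paths, and sending them along these increases no load. So the split calls cross pairwise.

Let $A,A'$ be opposite sectors, and suppose that no pair in $A\times A'$ is tight. These sectors are bounded by the four terminals of two split calls. Let $B,B'$ be the two remaining parts of the ring. Let $\lambda'$ be the load of the unsplit calls, and define

$$u'_e=\begin{cases}\lambda'_e+1&\text{if }e\in B\cup B',\\ \lambda'_e&\text{if }e\in A\cup A'\text{ is saturated},\\ \lambda'_e+2&\text{if }e\in A\cup A'\text{ is not saturated}.\end{cases}$$

We claim that the unsplit calls and our two calls can be routed within $u'$. The parity condition holds, because $u'-\lambda'$ changes parity exactly at the four terminals.

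For the cut condition, $\lambda'$ already pays for the unsplit calls. A pair inside one of the four parts separates neither of our two calls. A pair in adjacent parts separates one and has an extra unit. A pair in $B\times B'$ separates both and has two extra units. A pair in $A\times A'$ separates all split calls and is not tight. By (3), either one of its edges is unsaturated or an unsplit call uses both edges. In either case two units are free.

This proves the claim. Since $u'_e+(m-2)/2\le b_e$, we obtain a $\gamma$-feasible half-routing with $m-2$ split calls, a contradiction.

(c) These edges are saturated, so this follows from $(*)$. □

Let $m(\gamma)$ be the least number of split calls in a $\gamma$-feasible half-routing. In situation (b), the $2m$ edges found alternate in colour, so $m=m(\gamma)$ by (c). Hence the numbers attainable for a given $\gamma$ form a progression $m(\gamma),m(\gamma)+2,\dots$ without gaps.

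Let $\mathcal M$ be the union of these progressions over $\gamma\in\Gamma$. Splitting $R$ rejected calls adds $R/2$ to every ring load. By Lemma 2 and (3), we conclude that

$$Q(\tau,R)\text{ has a positive answer if and only if }R\in\mathcal M.\tag{4}$$

**Frames.** A *frame* is a sequence $a_1\le\dots\le a_{2k}$ of ring edges, possibly with repetitions. Its *antipodal pairs* are $(a_i,a_{k+i})$ and its *nested pairs* are $(a_i,a_{2k+1-i})$, for $1\le i\le k$.

**Lemma 4.** *Let $\gamma\in\mathbb Z^n$. Among all partitions of a frame into pairs, the antipodal pairs minimize $\sum p_\gamma$ and the nested pairs minimize $\sum q_\gamma$.*

*Proof.* Only $\sum d$ and $\sum\ell$ depend on the partition. A ring call divides the frame into two cyclic intervals, of sizes $s$ and $2k-s$. At most $\min(s,2k-s)$ pairs separate it, and the antipodal pairs attain this bound.

For $w\le x\le y\le z$ we claim that

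$$\ell(w,x)+\ell(y,z)\le\ell(w,y)+\ell(x,z)\le\ell(w,z)+\ell(x,y).$$

The first inequality holds because $\ell(e,f)$ grows with $V(e,f)$. For the second, let $g_1=g(w,y)$ and $g_2=g(x,z)$. Let $g$ be the lower and $g'$ the higher of these two edges. Then

$$N(w,z,g)+N(x,y,g')\le N(w,y,g_1)+N(x,z,g_2).$$

Indeed, a call with tail terminal above $g'$ contributes equally to both sides, and any other call counted on the left is also counted on the right. This proves the claim. We may therefore pair $a_1$ with $a_{2k}$, and their former partners with each other, without decreasing $\sum\ell$. Induction concludes. □

The *weight* of a frame is the sum of $p_\gamma$ over its antipodal pairs and of $q_\gamma$ over its nested pairs. It does not depend on $\gamma$.

**Proposition 1.** *If $\Gamma\ne\emptyset$, then $\mathcal M$ is an arithmetic progression of difference $2$.*

*Proof.* It suffices to join any two vectors of $\Gamma$ by moves inside $\Gamma$, each changing $m(\gamma)$ by at most $2$.

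Call an edge *rigid* if it occurs in a frame of weight $0$. By Lemma 4, merging such frames gives another one. Suppose first that rigid edges exist. Choose a frame $a_1\le\dots\le a_{2k}$ of weight $0$ containing them all, with $k$ even (double it if necessary). Every vector of $\Gamma$ satisfies the *frame equations*: $p_\gamma=0$ on the antipodal pairs and $q_\gamma=0$ on the nested pairs.

*Step 1: local constraints.* Define the gaps $I_i=[a_i,a_{i+1}]$ for $1\le i<2k$, and $I_0=[1,a_1]\cup[a_{2k},n]$. Indices are taken modulo $2k$. The *local constraints* are the upper constraints on $I_i\times I_{i+k}$ and the lower constraints on $I_i\times I_{-i}$. We show that they imply all constraints, given the frame equations.

Let $e\le f$, and insert both into the frame. By Lemma 4, $p_\gamma(e,f)$ is at least the sum of $p_\gamma$ over the new antipodal pairs. Such a pair has $k$ terms on either side, so it has one of three forms:

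- it is $(e,f)$, inserted in gaps $I_i$ and $I_{i+k}$;
- it joins a term inserted in $I_i$ to $a_{i+k}$ or $a_{i+k+1}$;
- it joins $a_i$ to $a_{i+k-1}$, $a_{i+k}$ or $a_{i+k+1}$.

All these pairs are local, so $p_\gamma(e,f)\ge0$.

If $e\le a_{k+1}$ and $f\ge a_k$, we can insert $e$ into the first half and $f$ into the second. For $r\le k+1$, the $r$-th terms from the left and from the right then lie in $I_{r-1}$ and $I_{1-r}$. Thus $q_\gamma(e,f)\ge0$ in the same way. If $f<a_k$, Lemma 4 and the case just treated give

$$q_\gamma(e,f)=q_\gamma(e,f)+2q_\gamma(a_k,a_{k+1})\ge q_\gamma(e,a_{k+1})+q_\gamma(f,a_{k+1})+q_\gamma(a_k,a_k)\ge0.$$

The case $e>a_{k+1}$ is symmetric.

*Step 2: the moves.* Define the *layers* and the *levels* of the frame by

$$E_r=I_r\cup I_{k-r}\cup I_{k+r}\cup I_{-r}\quad(0\le r\le k/2),$$

$$L_r=(a_r,\,a_{k+1-r},\,a_{k+r},\,a_{2k+1-r})\quad(1\le r\le k/2).$$

Each local constraint involves two gaps of one layer. The rigid edges of $E_r$ are those of $L_r$ and $L_{r+1}$, as far as these levels exist.

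Let $\gamma\ne\gamma'$ be in $\Gamma$, and put $\delta=\gamma'-\gamma$. Take the first layer $E_r$ on which $\delta$ is not identically zero. If $r\ge1$, then $\delta$ vanishes on $L_r$. Let $M$ be the maximum of $|\delta|$ on $E_r$.

Form a digraph on the edges $e\in E_r$ with $|\delta_e|=M$. If $\delta_e=M$, draw $e\to f$ for each local upper constraint $(e,f)$ of this layer that $\gamma$ satisfies with equality. If $\delta_e=-M$, do the same with the lower constraints. Since $\gamma'\in\Gamma$, every arc has $\delta_f=-\delta_e$. A directed cycle therefore alternates between upper and lower equalities, and its members are rigid by Lemma 4.

Let $U$ be a strong component with no outgoing arc. Move each $\gamma_e$, $e\in U$, one unit towards $\gamma'_e$. This preserves the local constraints of the layer. Indeed, a constraint loses slack only if it was not an equality, since no arc leaves $U$. It loses two units only if its slack was at least $2M$.

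If $U$ contains no rigid edge, it is a single edge, which lies in only one gap. The new vector is in $\Gamma$ by Step 1.

Otherwise $U$ consists of rigid edges, all in $L_{r+1}=(e_1,e_2,e_3,e_4)$. The frame equations of this level give arcs around the cycle $e_1,e_3,e_2,e_4$, in one direction or the other. So $U$ is the whole level. The move adds some $\varepsilon=\pm1$ on $e_1,e_2$ and $-\varepsilon$ on $e_3,e_4$, and in particular $e_2<e_3$. Extend it to a *shift*, adding $\varepsilon$ on all of $[e_1,e_2]$ and $-\varepsilon$ on all of $[e_3,e_4]$.

These intervals meet $E_r$ only in $L_{r+1}$. They miss the earlier layers, because $\delta$ vanishes on $L_r$ and nowhere on $L_{r+1}$. Each local constraint of a later layer has one edge in each interval, so it is unaffected. The frame equations are preserved too. By Step 1 the shifted vector is in $\Gamma$.

In both cases the earlier layers are unchanged and $\sum_{e\in E_r}|\delta_e|$ decreases. So we eventually reach $\gamma'$. If there is no rigid edge, the same argument applies with a single layer containing all edges and all constraints. It then uses only single-edge moves.

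*Step 3: the effect of a move.* The inverse of a move has the same form, so it suffices to show that $m=m(\gamma)\ge2$ drops by at most $2$. Take a half-routing attaining $m$. By Lemma 3(b), choose a tight pair in each pair of opposite sectors. The $2m$ chosen edges alternate in colour.

A single-edge move affects at most one chosen pair. Discarding that pair leaves at least $2m-4$ colour changes.

For a shift, the pairs $(e_1,e_3)$ and $(e_2,e_4)$ are tight, so each lies in two opposite sectors. In such sectors, choose one of these pairs. Every other chosen pair alternates around the ring with both of them. It thus has either one edge in each shifted interval or no edge in them. So all chosen pairs remain tight. The colours are reversed on two intervals, which again leaves at least $2m-4$ changes. Lemma 3(c) concludes. □

**The first term of the progression.** A *configuration* gives each call a *status*: one of its two paths, or "split" for a ring call, or "rejected" for a tail call. It is *valid* if:

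- exactly $\tau$ tail calls are accepted;
- the number of split calls is congruent to $R$ modulo $2$;
- the total load is at most $u_e+R/2$ on each ring edge $e$, and at most $u_g$ on each tail edge $g$.

By Lemma 2 and (3), $\mathcal M$ is the set of numbers of split calls in valid configurations.

**Lemma 5.** *Let $\Gamma\ne\emptyset$. There are $\gamma^-\le\gamma^+$ in $\Gamma$ with $m(\gamma^+)=\min\mathcal M$, and a frame with $k$ even containing every ring edge, such that $p_{\gamma^+}\le12$ on its antipodal pairs and $q_{\gamma^-}\le12$ on its nested pairs.*

*Proof.* Take $\gamma^*\in\Gamma$ and a $\gamma^*$-feasible half-routing with $m^*=\min\mathcal M$ split calls. Increase $\gamma^*$ until every edge is saturated. By (3) it stays in $\Gamma$, and by $(*)$ the whole ring now shows $2m^*$ colour changes.

Any $\gamma\in\Gamma$ congruent to $\gamma^*$ modulo $2$ defines the same colours. Hence $m(\gamma)\le m^*$, by Lemma 3(b) if $m(\gamma)\ge2$ and by parity otherwise. So $m(\gamma)=m^*$. Among such vectors, choose $\gamma^-\le\gamma^+$ maximizing $\sum_e(\gamma^+_e-\gamma^-_e)$. Given $\gamma^-\le\gamma^+$, membership of both in $\Gamma$ only requires $p_{\gamma^+}\ge0$ and $q_{\gamma^-}\ge0$.

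Build a digraph with two nodes $e^+,e^-$ for each ring edge. Draw $e^+\to f^-$ if $p_{\gamma^+}(e,f)\le3$, and $e^-\to f^+$ if $q_{\gamma^-}(e,f)\le3$. We claim that, for each $e$, one of $e^+,e^-$ lies on a directed cycle.

Suppose not. Then one of them does not reach the other. Say $e^+$ does not reach $e^-$, the other case being symmetric. Let $Z$ be the set of nodes reachable from $e^+$. Reversing a path and exchanging all signs gives another path, so $Z$ never contains both $f^+$ and $f^-$.

Add $2$ to $\gamma^-_f$ and $\gamma^+_f$ when $f^+\in Z$, and subtract $2$ from both when $f^-\in Z$. No arc leaves $Z$, so only slacks of at least $4$ decrease, and by at most $4$. No arc from $Z$ enters $e^+$, so we can also undo the increase of $\gamma^-_e$. This contradicts maximality and proves the claim.

Merge one such cycle for each $e$, and double the result. We get a frame with $k$ even that contains all edges. It has a partition into pairs with $p_{\gamma^+}\le3$, and another with $q_{\gamma^-}\le3$.

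Fix an antipodal pair. Give the value $1$ to the terms between its two members, $-1$ to the terms outside, and $0$ to the members themselves. The values sum to zero. In the first partition, the one or two pairs containing our members have a total value $w$ with $|w|\le2$. The other pairs have values in $[-2,2]$ that sum to $-w$.

At most two of these other pairs suffice to reach the sum $-w$. For $w=2$, take a $-2$ or two $-1$'s. For $w=1$, take a $-1$, or else a $1$ and a $-2$. Negative $w$ is symmetric. We obtain at most four pairs forming a subframe in which our two members are still antipodal. Lemma 4 and $p_{\gamma^+}\ge0$ give the bound $4\cdot3$.

For a nested pair, give the value $1$ to the terms before it, $-1$ to those after it, and $0$ to the others. Then argue in the same way with the second partition. □

**Proposition 2.** *In deterministic polynomial time, one can compute $\min\mathcal M$ or find that $\mathcal M$ is empty.*

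*Proof.* If $V(e,f)\subseteq V(e',f')$, then $N(e,f,g)-N(e',f',g)$ does not decrease as $g$ moves down. Hence $g(e',f')$ is not above $g(e,f)$. For a quadruple $L=(e_1\le e_2\le e_3\le e_4)$, put

$$X(L)=V(e_1,e_2)\cup V(e_3,e_4)\cup\{\text{tail vertices between }g(e_2,e_3)\text{ and }g(e_1,e_4)\}.$$

At most six edges leave $X(L)$. Each call with exactly one terminal in $X(L)$ has a *default status* depending only on $L$:

- A ring call fails to be separated by exactly one of $(e_1,e_3)$ and $(e_2,e_4)$. Its default is the path avoiding that pair.
- For a tail call with ring terminal in $X(L)$, the other terminal is above $g(e_2,e_3)$ or below $g(e_1,e_4)$. The rules of Lemma 2 for the corresponding pair give its default.
- For a tail call with tail terminal in $X(L)$, the other terminal is in $V(e_2,e_3)$ or outside $V(e_1,e_4)$. Again these rules give its default.

Take $\gamma^-$, $\gamma^+$ and the frame of Lemma 5. Combine an optimal $\gamma^+$-feasible half-routing with a routing of $\tau$ tail calls within $\gamma^-$. This is a valid configuration with $\min\mathcal M$ split calls. By (3) and Lemma 2, for each level $L_r$ of the frame, at most $48$ calls depart from their default.

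Let $X_0$ be the set of all vertices except $o$ and the leaf. Then

$$\emptyset\subseteq X(L_{k/2})\subseteq\dots\subseteq X(L_1)\subseteq X_0.$$

Since the frame contains every edge, consecutive sets differ by at most four ring vertices.

We search for such a chain by dynamic programming. A state consists of:

- a set $X$, which is $\emptyset$, $X_0$ or some $X(L)$;
- the statuses of the calls with exactly one terminal in $X$, at most $48$ of them departing from their default;
- a presumed load, a multiple of $1/2$ in $[0,K]$, on each edge leaving $X$;
- three totals over the calls with a terminal in $X$: the number of split calls, the number of accepted tail calls, and the flow on edge $1$.

There are polynomially many states. A transition goes from $X$ to a larger set $X'$ with at most four new ring vertices. The two states must agree on the calls and edges recorded in both. At most four calls have both terminals in $X'\setminus X$, and we try all their statuses.

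The status of every call meeting $X'\setminus X$ is then known. This determines the new totals. It also determines, at each vertex of $X'\setminus X$, the difference between the loads of its two edges. Each component of $X'\setminus X$ is a path bounded by two edges with presumed loads. We propagate the loads along it, and require that they match at both ends and satisfy the bounds of a valid configuration.

We start from $\emptyset$ with zero totals. At $X_0$ we require $\tau$ accepted tail calls and a number of split calls congruent to $R$. We also require that the presumed load equal the recorded flow on edge $1$, and equal $0$ on the last tail edge. These two conditions force all presumed loads to be the true loads.

Thus every successful sequence of transitions gives a valid configuration, and the optimal configuration above gives a successful sequence. We return the least number of split calls in a reachable final state. □

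**Theorem 2.** *RCAC can be solved in randomized polynomial time in lollipops.*

*Proof.* To answer $Q(\tau,R)$, perform the following test for each ring edge $e_0$. List the path avoiding $e_0$ of each tail call. In a second list, put both paths of each ring call. By Lemma 1, decide whether $\tau$ paths of the first list and $D-R$ of the second fit within the capacities. Answer yes if some test succeeds and Proposition 2 gives $\min\mathcal M\le R$.

Suppose that the required routing exists. Then $\min\mathcal M\le R$ by (4). If two tail calls leave $o$ in opposite directions and share a ring edge, switch both to their other paths. No load increases and the total load decreases. When this is no longer possible, some ring edge $e_0$ carries no tail call, because the terminals are distinct. The test for $e_0$ succeeds.

Conversely, suppose that a test succeeds, selecting both paths of $h$ ring calls. Then exactly $R+h$ ring calls have no selected path. Split all these $R+2h$ calls. Each ring load changes by $-h+(R+2h)/2=R/2$, so we obtain a valid configuration, and $R+2h\in\mathcal M$. If moreover $\min\mathcal M\le R$, then $R\in\mathcal M$ by Proposition 1, and (4) concludes.

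Lemma 1 is used polynomially many times, so repetition makes the overall error probability small. □

## 4. The case of two tails

**Theorem 3.** *RCAC is $\mathcal{NP}$-hard in graphs formed by a ring and two tails attached at the same vertex.*

*Proof.* We reduce from Vertex Cover [13]. The given graph has vertices $2,\dots,\nu$ and $\mu$ edges, and we seek a cover of size at most $\kappa$.

*The network.* Put $\Lambda=2\nu+1$. Start with a ring of $2\Lambda-2$ edges and two tails $S,T$ of $\Lambda-1$ edges, meeting at $o$. Call these edges *long*. The *length* of a path is its number of long edges. Let $A,B$ be the two halves of the ring between $o$ and the opposite vertex.

For $X\in\{A,B,S,T\}$ and $2\le i\le\nu$, let $X_i$ and $X'_i$ be the vertices of $X$ at distances $i$ and $\Lambda-i$ from $o$. Replace each of them by a path, called a *station*, with vertices numbered $1,\dots,\mu+2$. The numbering runs away from $o$ in $X_i$ and towards $o$ in $X'_i$.

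*The calls.* Arrange the stations in two sequences, the upper and the lower *rail*:

$$B'_2,S_2,T'_2,A_2,\ \ B'_3,S_3,T'_3,A_3,\ \dots,\ A_\nu;$$

$$A'_2,T_2,S'_2,B_2,\ \ A'_3,T_3,S'_3,B_3,\ \dots,\ B_\nu.$$

A *link* is either a pair of consecutive stations of a rail or a *rung* $A_iS'_i$. Every link joins a primed station to an unprimed one. The links $A_iB'_{i+1}$ and $B_iA'_{i+1}$ are the *ring links*.

For each link and each *round* $t\in\{1,\dots,\mu+2\}$, create a bundle of $14\nu$ calls between the vertices numbered $t$ of its two stations. For rungs, do this only in the first and last rounds. A call of a ring link has two paths, both of length $\Lambda-1$. Any other call has a unique shortest path, which has length $\Lambda$ and passes through $o$.

Ignoring capacities, call a routing *regular* if it accepts all calls of ring links and uses only shortest paths. The *reference routing* is the regular routing that sends $7\nu$ calls of each bundle of a ring link each way, and accepts $7\nu$ calls of every other bundle. Let $F$ be its number of calls and $\lambda^0$ its load.

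*The capacities.* A long edge $e$ gets capacity $\lambda^0_e$. The edge $e$ between vertices $t$ and $t+1$ of a station $Y$ gets capacity $\lambda^0_e-w_t(Y)$. Here $w_t(Y)=0$, with the following exceptions:

- $w_1(B_2)=-2\kappa$;
- if the $(t-1)$-th edge of the given graph is $\{x,y\}$ with $x<y$, then $w_t(A_x)=1$, $w_t(A_y)=-1$, and $w_t(B_i)=-1$ for all $i$.

The capacities are nonnegative, since reference paths from $A'_x$ traverse $A_x$.

In any feasible routing, $\Lambda$ times the number of accepted calls is at most the total load of the long edges plus the number of accepted calls of ring links. This is at most $\Lambda F$. So a feasible routing accepts $F$ calls if and only if it is regular and saturates all long edges.

*Transfers.* In a regular routing, define the *transfer* of a bundle as follows. For a ring link, it is the number of its paths through $o$ minus the number avoiding $o$. For another link, it is the number of accepted calls minus $7\nu$. Transfers on ring links are even. Subject to this, any integers of absolute value at most $7\nu$ can be realized.

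Regard a transfer as an amount passed from the primed station to the unprimed one. Let $\beta_t(Y)$ be the net amount received by $Y$ in rounds $1,\dots,t$, and let $\lambda$ be the load. When we pass vertex $t$ of $Y$ in the direction of the numbering, $\lambda^0-\lambda$ increases by the amount received by $Y$ in round $t$. Hence a feasible routing of $F$ calls satisfies

$$\beta_t\ge w_t\quad(1\le t\le\mu+1),\qquad\beta_{\mu+2}=0.\tag{5}$$

Conversely, let a regular routing satisfy (5). Then $\lambda^0-\lambda$ is constant on the long edges of each tail, and constant on those of the ring. On a tail the constant is zero, since its last edge is unused.

For the ring, consider the transfers on $A_iB'_{i+1}$ and $B_iA'_{i+1}$ over all rounds. Their sum is the net amount received by the stations of index at most $i$, which is zero. So the number of paths avoiding $o$ is the same as in the reference routing. This number is the load next to the vertex opposite $o$, so the constant is zero on the ring too. The routing is therefore feasible and accepts $F$ calls.

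It remains to show that (5) can be satisfied if and only if the required cover exists.

*From transfers to a cover.* After a round $t\le\mu+1$, let $U_i$ and $W_i$ be the sums of $\beta_t$ over the four stations of index $i$ on the upper and on the lower rail. Then $\sum_i(U_i+W_i)=0$. Let $z_i\in\{0,1\}$ be the parity of the first transfer on rung $i$. Transfers on ring links are even, so $U_i\equiv W_i\equiv z_i\pmod2$ after all these rounds.

After round $1$, (5) and parity give $U_i\ge z_i$ for all $i$, $W_i\ge z_i$ for $i>2$, and $W_2\ge z_2-2\kappa$. Summing, we get $\sum z_i\le\kappa$.

Now consider the round of an edge $\{x,y\}$. For $i\ne x,y$, the even number $U_i+W_i$ is at least $-1$, hence nonnegative. If $z_x=z_y=0$, then $U_x\ge2$ and $W_x,U_y,W_y\ge0$, which makes the total positive. This is impossible, so $z$ describes a cover.

*From a cover to transfers.* Let $z$ be the incidence vector of a cover of size $s\le\kappa$. On rung $i$, transfer $z_i$ in the first round and $-z_i$ in the last. Prescribe the following balances, all others being zero:

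- After round $1$, let $\beta(A_i)=\beta(B_i)=z_i$, except that $\beta(B_2)=z_2-2s$.
- After the round of $\{x,y\}$, let $\beta(A_i)=z_i$ and $\beta(B_i)=-z_i$. If $z_x=0$, so that $z_y=1$, use instead $\beta(A_x)=2$ and $\beta(A_y)=-1$.

These balances satisfy (5). Before the last round they total $s$ on the upper rail and $-s$ on the lower rail, in agreement with the rungs. The links of a rail form a path, so the balances determine their transfers. These are even on ring links, because $U_i\equiv W_i\equiv z_i$.

On each rail, the absolute balances after any round sum to at most $3\nu$. Hence no transfer exceeds $3\nu+3\nu+\nu$ in absolute value, and the transfers can be realized. The construction has polynomial size. □

*Proof of Theorem 1.* The algorithms are given by Lemma 1 and Theorem 2. Let $H$ be any other connected graph, subdivide it finely, and choose a cycle $C$.

If at least two edges leave $C$, start two tails along them, and contract a part of $C$ joining their attachment vertices. Otherwise exactly one edge leaves $C$. Follow it to the first vertex of degree at least $3$, which exists because $H$ is not a lollipop. Contract the path followed and start two tails there.

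In both cases the network of Theorem 3 is a minor of a subdivision of $H$ of polynomial size. Contractions and deletions are simulated by the capacities $K$ and $0$.

Finally, we make the capacities uniform. Raise each $u_e\le K$ to $K$, and add $K-u_e$ calls between the ends of $e$. Choose an optimal routing in which as many added calls as possible use their own edge. Suppose that an added call for $e$ does not. Then $e$ is saturated, so it carries a path $P$ other than those of its own added calls.

If the added call is rejected, accept it on $e$ in place of $P$. If it uses another path $P'$, move it to $e$ and reroute $P$ through $P'$. Both operations contradict our choice. So all added calls use their own edges, and the optimum increases by exactly $\sum_e(K-u_e)$. □

## 5. Concluding remarks

Unless $\mathcal{NP}=\mathcal{RP}$, the two cases of Theorem 1 are exclusive. In particular, among the shapes that stay connected after the failure of any one edge, the ring is then the only nontrivial one on which RCAC is tractable.

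Randomness is used only in Lemma 1, whose integer programs reduce to Exact Matching [14]. A deterministic polynomial algorithm for that problem in general graphs, which is still open (see [11]), would turn Theorem 1 into a dichotomy between $\mathcal P$ and $\mathcal{NP}$-hard.

We have not tried to reduce the degree of the polynomial in Proposition 2, which is large. The lollipop algorithm also enumerates totals and loads. It is therefore only pseudo-polynomial when demand bounds are written in binary, and we leave that case open.

## References

[1] U. Adamy, C. Ambühl, R. S. Anand and T. Erlebach. Call control in rings. ICALP, LNCS 2380, 2002.

[2] R. S. Anand and T. Erlebach. Routing and call control algorithms for ring networks. WADS, LNCS 2748:186-197, 2003.

[3] B. Aspvall, M. F. Plass and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. Information Processing Letters 8:121-123, 1979.

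[4] J. J. Bartholdi III, J. B. Orlin and H. D. Ratliff. Cyclic scheduling via integer programs with circular ones. Operations Research 28:1074-1085, 1980.

[5] C. Bentz, M.-C. Costa, L. Létocart and F. Roupin. Multicuts and integral multiflows in rings. European Journal of Operational Research 196:1251-1254, 2009.

[6] H. L. Bodlaender, I. Mannens, J. J. Oostveen, S. Pandey and E. J. van Leeuwen. The parameterised complexity of integer multicommodity flow. arXiv:2310.05784, 2023.

[7] K. Fleszar, M. Mnich and J. Spoerhase. New algorithms for maximum disjoint paths based on tree-likeness. Mathematical Programming 171:433-461, 2018.

[8] A. Fradkin and P. Seymour. Edge-disjoint paths in digraphs with bounded independence number. Journal of Combinatorial Theory B 110:19-46, 2015.

[9] A. Frank. Edge-disjoint paths in planar graphs. Journal of Combinatorial Theory B 39:164-178, 1985.

[10] N. Garg, V. V. Vazirani and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica 18:3-20, 1997.

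[11] D. Goel. Deterministic exact matching in subexponential time. arXiv:2612.04427, 2026.

[12] K. Kalmanson. Edgeconvex circuits and the traveling salesman problem. Canadian Journal of Mathematics 27:1000-1010, 1975.

[13] R. M. Karp. Reducibility among combinatorial problems. In Complexity of Computer Computations, Plenum, 85-103, 1972.

[14] A. Lassota and K. Ligthart. Parameterized algorithms for matching integer programs with additional rows and columns. arXiv:2503.05548, 2025.

[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. Combinatorica 7:105-113, 1987.

[16] H. Okamura and P. D. Seymour. Multicommodity flows in planar graphs. Journal of Combinatorial Theory B 31:75-81, 1981.

[17] A. Schrijver, P. Seymour and P. Winkler. The ring loading problem. SIAM Journal on Discrete Mathematics 11:1-14, 1998.

[18] P.-J. Wan and L. Liu. Maximal throughput in wavelength-routed optical networks. DIMACS Series in Discrete Mathematics and Theoretical Computer Science 46:15-26, 1998.
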